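\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\renewcommand{\theexample}{1\Alph{example}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pr}{\pi_{\rm prior}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{\bf How Often Can Approximate Functional Differencing Be Iterated?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Approximate functional differencing (Dhaene and Weidner 2023) corrects a score for incidental parameter bias by applying the same matrix to it $q$ times. We ask how large $q$ can be before the correction starts to remove information. In the fixed-effects probit model with a binary regressor and a nonzero slope, the corrected score remains asymptotically equivalent to the efficient score if and only if $\log q=o(T^2)$. As a consequence, the method can be made asymptotically unbiased and efficient as soon as $T/\sqrt{\log n}\to\infty$. If the fixed effects have Gaussian or heavier tails, no estimator is efficient in shorter panels. The answer depends on the link function: in the complementary log-log model the critical exponent is $3/2$ instead of $2$, for almost every slope. The proofs use a theta series over the complex branches of the inverse link.
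\end{abstract}

\noindent{\bf Keywords:} Panel data, incidental parameters, functional differencing, iterated bias correction, efficiency

\medskip
\noindent{\bf JEL classification code:} C23

\section{Introduction}

In most binary choice panel models the fixed effects cannot be eliminated exactly, and the slope need not be point identified when the number of periods $T$ is fixed (Honor\'e and Tamer 2006, Chamberlain 2010). One then works with estimating equations whose bias is small. The larger the number of units $n$, the smaller this bias must be, and at some point reducing it further will cost precision.

Dhaene and Weidner (2023) propose a correction that can be pushed arbitrarily far. They multiply an initial score by $(\mathbb I-Q)^q$, where $Q$ is a matrix of posterior predictive probabilities, and show that the limit $q\to\infty$ is the functional differencing of Bonhomme (2012). Their Table~1 displays a long plateau. In a probit model with $T=6$, the asymptotic variance is $2.93$ at $q=20$ and $2.95$ at $q=1000$, but $13.90$ at $q=\infty$. They state a conjecture on the bias at fixed $q$ and leave the choice of $q$ open. Our question is where the plateau ends.

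For their probit example we show that no information is lost asymptotically if and only if $\log q=o(T^2)$. Since $q$ iterations leave a bias of order at most $q^{-1/2}$, their estimator is correctly centered and efficient whenever $\log n=o(T^2)$, for instance with $q=n^2$. We also show that no estimator can do with fewer periods. Thus $T/\sqrt{\log n}\to\infty$ is the exact condition for efficient estimation in this model. With the complementary log-log link the plateau typically ends much earlier, near $\log q=T^{3/2}$, and its length depends on how well $e^\theta$ is approximated by rational numbers, where $\theta$ is the slope.

Corrections of a fixed order allow $n$ to grow like a power of $T$; see Hahn and Newey (2004), Arellano and Bonhomme (2009), Dhaene and Jochmans (2015), and Bonhomme, Jochmans and Weidner (2024). The closest work is Beyhum, Dhaene, Pakel and Weidner (2026). They iterate the correction infinitely often, mainly for average effects, and obtain a bias of order $e^{-cT}$. A bound of that order accommodates $\log n$ up to a multiple of $T$. We obtain a bias of order $e^{-\tau_T}$ for any $\tau_T=o(T^2)$, uniformly over fixed effects on the whole real line, with no increase in asymptotic variance.

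A moment function with small bias corresponds to a polynomial that nearly vanishes on a transcendental curve. It is well known from transcendence theory that polynomials of degree $k$ can be smaller than $e^{-k^2}$ on compact pieces of such curves; see Coman and Poletsky (2007), and Coman and Poletsky (2010) for the role of Diophantine approximation. The counting argument behind this fact gives no lower bound on the derivative across the curve, and that derivative determines the variance of the estimator. Our main technical contribution is a construction in which this derivative is prescribed.

Section~\ref{sec:setup} sets out the model, and Section~\ref{sec:idea} explains the construction. Section~\ref{sec:iter} determines how far the correction can be iterated. Section~\ref{sec:est} turns to estimation, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Setup}\label{sec:setup}

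We use the running example of Dhaene and Weidner (2023). A regressor equals zero for $T_0$ periods and one for $T_1=T-T_0$ periods. The outcome $Y=(Y_0,Y_1)$ counts the successes in the two blocks. Given the fixed effect $A=\alpha\in\mathbb R$, the counts are independent, with
\[
Y_0\sim{\rm Bin}(T_0,F(\alpha)),\qquad Y_1\sim{\rm Bin}(T_1,F(\alpha+\theta)).
\]
We write $f(y\,|\,\alpha,\theta)$ for the outcome probabilities and set $\hat u=Y_0/T_0$ and $\hat v=Y_1/T_1$.

\begin{example}[\bf Probit]\label{ex:probit}
$F=\Phi$, the standard normal cdf, with density $\phi$.
\end{example}
\begin{example}[\bf Complementary log-log]\label{ex:cll}
$F(a)=1-\exp(-e^a)$.
\end{example}

Limits are taken as $T\to\infty$, possibly along a subsequence, with $T_1/T$ converging to a point of $(0,1)$. The letters $c$ and $C$ denote positive constants that may change from line to line. For a density $\pi_0$ of $A$, the expectation and the $L^2$ norm of a function of $(Y,A)$ are denoted by $\E_{\theta,\pi_0}$ and $\|\cdot\|_{\theta,\pi_0}$.

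\subsection{Iterated scores}

Fix a prior density that satisfies
\begin{equation}\label{prior}
\pr \text{ is continuous and } \pr(\alpha)\ge c\,e^{-C\alpha^2}\text{ for all }\alpha\in\mathbb R .
\end{equation}
Without subscripts, $\E$ and $\|\cdot\|$ refer to $(\theta,\pr)$. Let $p_\theta(y)=\int f(y\,|\,\alpha,\theta)\pr(\alpha)\,{\rm d}\alpha$, and let $s(y,\theta)=\partial_\theta\log p_\theta(y)$ be the integrated score. Define
\[
Km(\alpha)=\E[m(Y)\,|\,A=\alpha],\qquad K^*\kappa(y)=\E[\kappa(A)\,|\,Y=y],\qquad Q=K^*K .
\]
Thus $Q$ is the posterior predictive matrix, acting on moment functions. It is self-adjoint with eigenvalues in $[0,1]$. The score after $q$ corrections is
\[
s^{(q)}=(\mathbb I-Q)^q s .
\]

\subsection{The efficient score}

The benchmark is the efficient score of the model in which $\alpha$ is a parameter,
\[
\ell^*_\theta=T\,\iota_T(\alpha)\,\Delta,\qquad
\Delta=\frac{\hat v-F(\alpha+\theta)}{F'(\alpha+\theta)}-\frac{\hat u-F(\alpha)}{F'(\alpha)},\qquad
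\iota_T(\alpha)=\frac1{T\,{\rm Var}(\Delta\,|\,\alpha)} .
\]
We have the orthogonal decomposition $\partial_\theta\log f=\ell^*_\theta+\beta_T(\alpha)\,\partial_\alpha\log f$, where $\beta_T\in[0,1]$ is the share of the second block in the Fisher information on $\alpha$. In both examples $F'^2/[F(1-F)]$ is bounded. Hence $\|s\|\le C\sqrt T$. Also, if $\theta\to\theta_0$, then $\iota_T$ converges boundedly and locally uniformly to a smooth positive function $\iota$. The usual large-$T$ information per observation is $\mathcal I(\pi_0)=\int\iota(\alpha)\pi_0(\alpha)\,{\rm d}\alpha$; see Iwakura (2014) on bounds of this kind.

\begin{lemma}\label{lem:basic}
In both examples, for every $q\ge1$ and every function $m$ of $Y$,
\begin{itemize}
\item[(i)] $\|Ks^{(q)}\|\le\|s\|/\sqrt{2q}$;
\item[(ii)] $\|s^{(q)}-s\|\le\|s-m\|+\sqrt q\,\|Km\|$;
\item[(iii)] $\|s^{(q)}\|^2\le\|s\|^2-\|s^{(q)}-s\|^2$;
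\item[(iv)] $\|s-\ell^*_\theta\|=o(\sqrt T)$ along every convergent sequence $\theta=\theta_T$.
\end{itemize}
\end{lemma}

Parts (i)--(iii) are familiar properties of the iteration of Landweber (1951), of which $s^{(q)}$ is the residual. In view of (iv), we call a sequence $q=q_T\ge1$ \emph{harmless} if
\[
\|s^{(q)}-s\|=o(\sqrt T),\quad\text{or equivalently}\quad \|s^{(q)}-\ell^*_\theta\|=o(\sqrt T).
\]

\section{Main idea behind the construction}\label{sec:idea}

For a function $m$ of $Y$, let $P_m(u,v)$ be its mean when the two success probabilities are $u$ and $v$. The map $m\mapsto P_m$ is a bijection onto the polynomials of degree at most $T_0$ in $u$ and $T_1$ in $v$. The model confines $(u,v)$ to the curve
\[
v=g(u)=g_\theta(u):=F(F^{-1}(u)+\theta),\qquad 0<u<1 .
\]
The bias $Km$ is the value of $P_m$ on this curve, and the sensitivity of the moment to $\theta$ is proportional to $\partial_vP_m$. We therefore want a polynomial that is extremely small on the curve and behaves like $v-g(u)$ next to it.

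Replacing $g$ by a polynomial approximation of degree $k$ gives an error of order $e^{-ck}$ on compact subintervals. To do better, we use the fact that $F^{-1}$, and hence $g$, has many complex branches. If there were finitely many, the product of $v-g(u)$ over all branches would be single-valued in $u$. As there are infinitely many, we take the product over a window of order $k$ branches and average over shifts of the window with Gaussian weights. This is the classical device behind theta series. Every window contains the real branch, so the average vanishes exactly on the curve. It fails to be single-valued only through the outermost shifts, whose weight is $e^{-ck^2}$. This leads to the following result.

\begin{lemma}\label{lem:local}
Consider Example~\ref{ex:probit} with $\theta_0\ne0$. There is a set $\mathcal E\subset(0,1)$, without accumulation points in $(0,1)$, such that the following holds for each $u_*\in(0,1)\setminus\mathcal E$ and some $r,C>0$. For all large $k$ and all $|\theta-\theta_0|\le r$, there is a real polynomial $G$ of degree at most $Ck$ with
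\begin{itemize}
\item[(i)] $|G(u,g_\theta(u))|\le e^{-k^2}$ for all $0<u<1$;
\item[(ii)] $|G(u,v)-(v-g_\theta(u))|\le e^{-k}$ for all complex $u,v$ with $|u-u_*|\le r$ and $|v-g_{\theta_0}(u_*)|\le r$.
\end{itemize}
\end{lemma}

The other branches also explain why there is a limit. A polynomial that is very small on the real branch is forced to be small on many others. Information is lost once these forced zeros make it impossible to imitate $v-g(u)$.

\section{How far the correction can be iterated}\label{sec:iter}

\subsection{The probit model}

\begin{theorem}\label{th:probit}
Consider Example~\ref{ex:probit} with $\theta=\theta_T\to\theta_0\neq0$.
\begin{itemize}
\item[(i)] For every sequence $0\le\tau_T=o(T^2)$ there are functions $m_T$ of $Y$ such that
\[
\sup_{\alpha\in\mathbb R}|Km_T(\alpha)|\le e^{-\tau_T}
\]
and $\|m_T-\ell^*_\theta\|_{\theta,\pi_0}=o(\sqrt T)$ for every density $\pi_0$.
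\item[(ii)] Under \eqref{prior}, the sequence $q_T$ is harmless if and only if $\log q_T=o(T^2)$.
\end{itemize}
\end{theorem}

Part (i) involves no prior. Part (ii) shows that the simple iteration is able to exploit these moment functions, so they never have to be computed. The proof of necessity also identifies what is lost. When $\log q\ge cT^2$, there is a range of extreme fixed effects at which the mean of $s^{(q)}$ no longer responds to the true slope.

\subsection{The complementary log-log model}

In the probit model the complex branches move away from the real one. In Example~\ref{ex:cll} they return arbitrarily close to it, which changes the answer.

\begin{theorem}\label{th:cll}
Consider Example~\ref{ex:cll} with fixed $\theta$, assume \eqref{prior}, and let $\gamma=e^\theta$.
\begin{itemize}
\item[(i)] Suppose that $\dist(j\gamma,\mathbb Z)\ge cj^{-\nu}$ for some $\nu\ge1$ and all integers $j\ge1$. For $q_T$ to be harmless it is sufficient that $\log q_T=o(T^{1+1/(2\nu)})$, and necessary that $\log q_T=o(T^{1+\nu/2})$.
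\item[(ii)] If $\gamma$ is rational, every sequence $q_T$ is harmless.
\end{itemize}
\end{theorem}

If $\gamma$ is badly approximable, for example a quadratic irrational, then $\nu=1$ and the exact condition is $\log q_T=o(T^{3/2})$. By the Borel--Cantelli lemma, every $\nu>1$ is admissible for almost every $\theta$. The critical exponent is therefore $3/2$ almost everywhere.

\paragraph{Remark 1:}
In Example~\ref{ex:cll}, too, $Q$ has an eigenvalue below $e^{-cT^2}$ for large $T$, as we verify after the proof of Theorem~\ref{th:cll}. So the smallest eigenvalue of $Q$ does not tell us how long the plateau is. It measures how small the bias of a moment function can be, but not how informative that function is.

\section{Estimation}\label{sec:est}

We now observe $n=n_T\ge T$ independent units from the probit model and solve
\[
\bar s(\theta):=\frac1{nT}\sum_{i=1}^n s^{(q)}(Y_i,\theta)=0 .
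\]
There may be several roots, so we specify one. Let $\tilde\theta$ be the weighted average of $\Phi^{-1}(\hat v_i)-\Phi^{-1}(\hat u_i)$ with weights $[\hat u_i(1-\hat u_i)\hat v_i(1-\hat v_i)]^3$, omitting terms of weight zero. Among the intervals $[j/T,(j+1)/T]$, $j\in\mathbb Z$, with $\bar s\ge0$ at the left end and $\bar s<0$ at the right end, take one that is nearest to $\tilde\theta$. Bisect it repeatedly, keeping this sign pattern, and let $\hat\theta$ be the limit. If any step is undefined, set $\hat\theta=0$.

We call an estimator \emph{efficient at} $(\theta_0,\pi_0)$ if
\[
\sqrt{nT}\,(\hat\theta-\theta_T)\ \overset{d}{\to}\ \mathcal N\big(0,\,1/\mathcal I(\pi_0)\big)
\]
under every sequence of true values $(\theta_T,\pi_T)$ with $\theta_T\to\theta_0$ and $|\pi_T-\pi_0|\le o(1)\,\pi_0$ uniformly.

\begin{theorem}\label{th:est}
Consider Example~\ref{ex:probit} with $\theta_0\neq0$ and $n\ge T\to\infty$.
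\begin{itemize}
\item[(i)] Assume \eqref{prior} and $\pi_0\le C\pr$. If $q/n\to\infty$ and $\log q=o(T^2)$, then $\hat\theta$ is efficient at $(\theta_0,\pi_0)$. In particular, $q=n^2$ works whenever $T/\sqrt{\log n}\to\infty$.
\item[(ii)] Assume that $\pi_0$ satisfies the conditions in \eqref{prior}. If $T/\sqrt{\log n}\not\to\infty$, then no estimator is efficient at $(\theta_0,\pi_0)$.
\end{itemize}
\end{theorem}

Part (i) requires neither smoothness nor bounded support of $\pi_0$. Part (ii) uses only two points of the parameter space, whose slopes are $(nT)^{-1/2}$ apart. Both parts come from the same iteration. For $q$ much larger than $n$, $s^{(q)}$ is a valid moment function. For $q$ much smaller than $\sqrt n$ and $\pr=\pi_0$, it is the score of an admissible perturbation of the model.

\paragraph{Remark 2:}
Computing $(\mathbb I-Q)^q$ for $q=n^2$ takes $O(\log n)$ matrix multiplications. The condition $\pi_0\le C\pr$ calls for a prior with wide tails. For normal $\pi_0$, any Student prior qualifies. A normal prior with the same variance and a different mean, as in the computations of Dhaene and Weidner (2023), does not.

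\section{Conclusions}\label{sec:concl}

In the probit model with a binary regressor, approximate functional differencing can be iterated $\exp(o(T^2))$ times without loss of information, and no more. Within the scope of Theorem~\ref{th:est}, it is efficient at every panel length at which any estimator is.

Our results are asymptotic, and the constants in the construction are too large to guide the choice of $q$ at small $T$. We claim no uniformity near $\theta=0$, where all branches of $g$ merge. Richer covariate designs and dynamic models are not covered.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arellano, M. and S. Bonhomme (2009). Robust priors in nonlinear panel data models. \emph{Econometrica} 77, 489--536.
\item Beyhum, J., G. Dhaene, C. Pakel, and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
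\item Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.
\item Bonhomme, S., K. Jochmans, and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, revised 2026.
\item Chamberlain, G. (2010). Binary response models for panel data: Identification and information. \emph{Econometrica} 78, 159--168.
\item Coman, D. and E. A. Poletsky (2007). Transcendence measures and algebraic growth of entire functions. \emph{Inventiones Mathematicae} 170, 103--145.
\item Coman, D. and E. A. Poletsky (2010). Polynomial estimates, exponential curves and Diophantine approximation. \emph{Mathematical Research Letters} 17, 1125--1136.
\item Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Review of Economic Studies} 82, 991--1030.
\item Dhaene, G. and M. Weidner (2023). Approximate functional differencing. arXiv:2301.13736.
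\item Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72, 1295--1319.
\item Honor\'e, B. E. and E. Tamer (2006). Bounds on parameters in panel dynamic discrete choice models. \emph{Econometrica} 74, 611--629.
\item Iwakura, H. (2014). Deriving the information bounds for nonlinear panel data models with fixed effects. KIER Discussion Paper 886.
\item Landweber, L. (1951). An iteration formula for Fredholm integral equations of the first kind. \emph{American Journal of Mathematics} 73, 615--624.
\item Nevanlinna, R. (1932). \"Uber Riemannsche Fl\"achen mit endlich vielen Windungspunkten. \emph{Acta Mathematica} 58, 295--373.
\item Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\end{list}}

\appendix
\section{Proofs}

We use three standard facts from complex analysis. All polydiscs have equal radii.
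\begin{itemize}
\item[(F1)] A polynomial of degree $d$ that is bounded by $M$ on a disc or polydisc of radius $r$ is bounded by $M(R/r)^d$ on the concentric one of radius $R\ge r$ (Bernstein's inequality).
\item[(F2)] Let $H$ be holomorphic with $|\log|H||\le Cd$ on a fixed polydisc. For any $C'$ there is a polynomial $J$ of degree $O(d)$ with $|JH-1|\le e^{-C'd}$ on the polydisc of half the radius, and $|J|\le e^{O(d)}$ on $[0,1]^2$. To see this, take a Taylor polynomial of $1/H$ and use (F1).
\item[(F3)] There are absolute constants $C$ and $\omega\in(0,1)$ such that, for entire $\psi$ and $R\ge1$,
\[
\max_{|z|\le R}|\psi|\le C\Big(\max_{|z|\le3R}|\psi|\Big)^{1-\omega}\Big(\int_{-2R}^{-R}|\psi|^2\Big)^{\omega/2}.
\]
To see this, apply the two-constants theorem (Ransford 1995, Section~4.3) to $R^{-1}\int_{-R}^z\psi$ on $\{|z|<3R\}\setminus[-2R,-R]$. This bounds it on $|z|\le2R$, and Cauchy's estimate then bounds $\psi$.
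\end{itemize}

Restricting the integral that defines $p_\theta$ to $[0,1]$ gives $p_\theta(y)\ge e^{-CT}$ for bounded $\theta$. Since $\|s^{(q)}\|\le C\sqrt T$, it follows for all $q\ge0$ and all complex $u,v$ that
\begin{equation}\label{crude}
|s^{(q)}|\le e^{CT},\qquad |P_{s^{(q)}}(u,v)|\le e^{CT}(1+|u|+|v|)^T .
\end{equation}
For a function $h$ with compact support in $(0,1)$, and $u=F(\alpha)$, put
\[
\Lambda_h=T\,h(u)\,[\hat v-g(u)-g'(u)(\hat u-u)]=T\,h(u)F'(\alpha+\theta)\,\Delta .
\]
For $\chi\in C_c^\infty(\mathbb R)$, define $h_\chi$ by $h_\chi(F(\alpha))=\chi(\alpha)\iota(\alpha)/F'(\alpha+\theta_0)$. If $\theta\to\theta_0$, then
\begin{equation}\label{chi}
\sup_\alpha\E[(\Lambda_{h_\chi}-\chi\ell^*_\theta)^2\,|\,\alpha]=o(T).
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:basic}]
For $\lambda\in[0,1]$ and $x=(1-\lambda)^q$ we have $\lambda x^2\le1/(2q)$, $(1-x)^2\le\min(1,q\lambda)$, and $x^2+(1-x)^2\le1$. Parts (i)--(iii) follow from the spectral theorem and $\|Km\|^2=\langle m,Qm\rangle$, writing $s=(s-m)+m$ in (ii).

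For (iv), write $s=\E[\ell^*_\theta|Y]+\E[\beta_T\partial_\alpha\log f\,|\,Y]$. By Taylor's theorem, the statistic $Th_\chi(\hat u)(\hat v-g(\hat u))$ differs from $\Lambda_{h_\chi}$ by $O(1)$ in $L^2$. By \eqref{chi}, letting $\chi\uparrow1$, the distance from $\ell^*_\theta$ to the functions of $Y$ is $o(\sqrt T)$. So the first term is $\ell^*_\theta+o(\sqrt T)$ in $L^2$.

For the second term, note that $\beta_T$ converges in $L^2(\pr)$. Its limit is within $\epsilon$ of some $\psi/\pr$ with $\psi\in C^1_c(\mathbb R)$. Replacing $\beta_T$ by $\psi/\pr$ changes the term by at most $C\epsilon\sqrt T$ in $L^2$ for large $T$. Integration by parts turns the result into $-\E[\psi'/\pr\,|\,Y]$, which is bounded.
\end{proof}

The next lemma turns an almost single-valued function into a polynomial. Let $D=\mathbb C\setminus((-\infty,0]\cup[1,\infty))$, and let $\Omega_k$ be the part of $D$ where $|u|<e^k$, $|u|>e^{-k}$ and $|1-u|>e^{-k}$.

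\begin{lemma}\label{lem:trunc}
Let $L\ge1$ and $k\ge k_0$ be integers, where $k_0$ is an absolute constant. Let $\Theta(u,v)$ be a polynomial of degree at most $4k+1$ in $v$, whose coefficients are holomorphic on $D$ and continuous up to each side of the open cuts. Suppose that, for $|v|\le3$, we have $|\Theta|\le e^{3Lk^2}$ on $\Omega_k$, and the jump of $\Theta$ across the cuts bounding $\Omega_k$ is at most $e^{-36Lk^2}$. Then there is a polynomial $G_0$ of degree at most $45Lk$ such that, for $|u|\le2$ and $|v|\le3$,
\begin{align*}
|G_0-[u(1-u)]^{6Lk}\Theta|&\le e^{-Lk^2/2}&&\text{if }\dist(u,\mathbb C\setminus D)\ge2e^{-k},\\
|G_0|&\le e^{-Lk^2/2}&&\text{if }\min(|u|,|1-u|)\le2e^{-k}.
\end{align*}
In particular, if $\Theta(u,g(u))=0$ on $(0,1)$, then $|G_0(u,g(u))|\le e^{-Lk^2/2}$ on $(0,1)$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:trunc}]
Let $\Psi=[u(1-u)]^{6Lk}\Theta$. Then $|\Psi|\le e^{-2Lk^2}$ on the two small circles, $|\Psi|\le e^{16Lk^2}$ on the large circle, and the jump of $\Psi$ is at most $e^{-23Lk^2}$. By Cauchy's formula,
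\[
\Psi(u,v)\,\mathbf 1\{u\in\Omega_k\}=\frac1{2\pi\ii}\int_{\partial\Omega_k}\frac{\Psi(\zeta,v)}{\zeta-u}\,{\rm d}\zeta .
\]
Take $|u|\le2$ at distance at least $e^{-k}/2$ from $\partial\Omega_k$. The small circles and the cuts contribute at most $Ce^{2k-2Lk^2}$. The large circle contributes a power series in $u$ whose $j$th coefficient is a polynomial in $v$ bounded by $e^{16Lk^2-jk}$. Let $G_0$ be its truncation at degree $40Lk$. The remainder is at most $2e^{16Lk^2}(2e^{-k})^{40Lk}$. Hence $|G_0-\Psi\mathbf 1_{\Omega_k}|\le e^{-Lk^2}$ at such $u$.

This proves the first claim. It also gives $|G_0|\le e^{-Lk^2}$ on the discs of radius $e^{-k}/2$ around $0$ and $1$. By (F1), enlarging these discs fourfold costs a factor $4^{40Lk}\le e^{Lk^2/2}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:local}]
Exchanging successes and failures changes the signs of $\alpha$ and $\theta$, so we may assume $\theta_0>0$. All estimates are uniform in $\theta$ near $\theta_0$.

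\medskip\noindent\underline{Step 1: the branches of $\Phi^{-1}$.}
Their structure is classical (Nevanlinna 1932), but we derive what we need. On $\re z\le0$ let
\[
\mathcal M(z)=\frac{\Phi(z)}{\phi(z)}=\int_0^\infty e^{zt-t^2/2}\,{\rm d}t .
\]
For $\re z<0$ this equals $\int\phi(x)(\ii x-z)^{-1}{\rm d}x$, and $\re\mathcal M(\ii y)=\sqrt{\pi/2}\,e^{-y^2/2}$. So $\re\mathcal M>0$. Integration by parts gives $\mathcal M(z)=-1/z+O(|z|^{-3})$, and thus $|\mathcal M(z)|\asymp1/(1+|z|)$.

Let $\varphi=\log\Phi$, taken real on the negative axis. Its derivative $1/\mathcal M$ has positive real part on a convex set, so $\varphi$ is injective. It is proper, because $\varphi(z)=-z^2/2+O(\log(2+|z|))$. Also, $\Phi$ maps the imaginary axis bijectively onto the line $\re u=1/2$. Therefore $\varphi$ maps the open left half-plane onto a component of the complement of $\Log\{\re u=1/2\}$. Since $\varphi(-\infty)=-\infty$, the image of the closed half-plane is
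\[
\mathcal S=\mathbb C\setminus\{x+\ii y:\ |y|<\pi/2,\ e^x\cos y>1/2\}.
\]
Let $Z=\varphi^{-1}$, so that $\Phi(Z(w))=e^w$, and define on $\mathcal S$
\[
a(w)=\Phi(\theta+Z(w)),\qquad b(w)=\Phi(\theta-Z(w)).
\]
The function $g$ extends holomorphically to $D$, as $a(\Log u)$ for $\re u\le1/2$ and as $b(\Log(1-u))$ for $\re u\ge1/2$. The two expressions agree on $\re u=1/2$, where $Z(\Log u)$ and $-Z(\Log(1-u))$ are both the imaginary solution of $\Phi(z)=u$. For $j\neq0$, define the holomorphic functions on $D$
\[
a_j(u)=a(\Log u+2\pi\ii j),\qquad b_j(u)=b(\Log(1-u)+2\pi\ii j).
\]

\medskip\noindent\underline{Step 2: size of the branches.}
The estimate for $\mathcal M$ and the identity $\Phi(-z)=1-\Phi(z)$ give $|\phi(z)|\le C(1+|z|)(1+|\Phi(z)|)$ on $\mathbb C$. As $Z'=\mathcal M(Z)$, we get $|a'|\le C(1+|a|)$ and $|b'|\le C(1+|b|)$. Thus
\begin{equation}\label{lip}
\log(1+|a|)\text{ and }\log(1+|b|)\text{ are Lipschitz along paths in }\mathcal S .
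\end{equation}
Joining $w$ to $-1$ by a horizontal and a vertical segment shows that both are at most $C(1+|w|)$.

Now treat $j$ as a real variable and let $j\to\infty$. Uniformly for $u$ in compact subsets of $D$, the point $z=Z(\Log(1-u)+2\pi\ii j)$ satisfies $z\sim\sqrt{4\pi j}\,e^{3\pi\ii/4}$. Since $1-b_j=\Phi(z-\theta)$ and $\varphi'(z-\theta)/\varphi'(z)=1-\theta/z+O(|z|^{-2})$,
\begin{equation}\label{drift}
\frac{\rm d}{{\rm d}j}\log|1-b_j(u)|=\re\Big[2\pi\ii\,\frac{\varphi'(z-\theta)}{\varphi'(z)}\Big]\sim-\theta\sqrt{\frac{\pi}{2j}} .
\end{equation}
The same calculation applies to $\log|a_j|$, with the opposite sign. Negative $j$ are handled by conjugation. Hence $a_j\to\infty$ and $b_j\to1$ as $|j|\to\infty$.

Let $\mathcal E$ be the set of $u\in(0,1)$ at which, for $\theta=\theta_0$, $g(u)$ equals $a_j(u)$ or $b_j(u)$ for some integer $j\ne0$. On a compact interval only finitely many $j$ can occur. None of these equations holds identically. Indeed, $a_j$ is holomorphic at $u=1$, whereas $(1-g)/(1-u)\to0$ and $(1-g)/(1-u)^2\to\infty$ as $u\uparrow1$. Likewise $b_j$ is holomorphic at $u=0$, whereas $g\to0$ and $g/u\to\infty$ as $u\downarrow0$. So $\mathcal E$ has no accumulation point in $(0,1)$.

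\medskip\noindent\underline{Step 3: the theta series.}
For an integer $L$ to be chosen, and integers $|\mu|\le k$, set
\[
\Gamma_\mu=e^{L(\Log u+2\pi\ii\mu)^2}\!\!\prod_{|j-\mu|\le k,\,j\ne0}\!\!(v-a_j),\qquad
\widetilde\Gamma_\mu=e^{L(\Log(1-u)+2\pi\ii\mu)^2}\!\!\prod_{|j-\mu|\le k,\,j\ne0}\!\!(v-b_j),
\]
and
\[
\Theta(u,v)=(v-g(u))\Big(\sum_{|\mu|\le k}\Gamma_\mu\Big)\Big(\sum_{|\mu|\le k}\widetilde\Gamma_\mu\Big).
\]
For $u\in\Omega_k$ and $|v|\le3$, each linear factor is at most $e^{Ck}$ by Step~2, and each Gaussian factor is at most $e^{L(k+1)^2}$. So $|\Theta|\le e^{3Lk^2}$ for all large $L$ and $k$.

The $\widetilde\Gamma_\mu$ are holomorphic across the negative axis. Near that axis $g=a(\Log u)$, and every window contains $j=0$, so
\[
(v-g)\Gamma_\mu=e^{L(\Log u+2\pi\ii\mu)^2}\prod_{|j-\mu|\le k}\big(v-a(\Log u+2\pi\ii j)\big).
\]
Since $\Log u$ jumps by $2\pi\ii$, the upper boundary value of term $\mu$ equals the lower boundary value of term $\mu+1$. The jump of the sum therefore telescopes. Only the upper value at $\mu=k$ and the lower value at $\mu=-k$ remain. In these terms the Gaussian factor is smaller by $e^{-4\pi^2Lk^2}$ than the bound used above, so the jump of $\Theta$ is at most $e^{-36Lk^2}$. The cut $(1,\infty)$ is treated in the same way, with the roles of $a$ and $b$ exchanged. Lemma~\ref{lem:trunc} now provides $G_0$.

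\medskip\noindent\underline{Step 4: normalization.}
Let $u_*\notin\mathcal E$. By Step~2 there is a polydisc $\mathbb B$ around $(u_*,g_{\theta_0}(u_*))$, with $0<\re u<1$ on its closure, on which
\[
|v-a_j(u)|\asymp1+|a_j(u_*)|,\qquad |v-b_j(u)|\asymp1+|b_j(u_*)|,
\]
uniformly in $j\neq0$. For large $|j|$ this follows from $a_j\to\infty$, $b_j\to1$ and \eqref{lip}. For the remaining $j$ it follows from continuity.

Let $l_j=\log(1+|a_j(u_*)|)$. Then $l_{-j}=l_j$ by conjugation, and $|l_j-l_{j'}|\le C|j-j'|$ for $j,j'\ge1$ by \eqref{lip}. Shifting the window from $0$ to $\mu>0$ adds the indices $k+1,\dots,k+\mu$ and removes $-k,\dots,-k+\mu-1$. The logarithm of the modulus of the product therefore increases by at most
\[
C\mu+\sum_{t=1}^{\mu}(l_{k+t}-l_{k+1-t})\le C\mu^2 ,
\]
and similarly for $\mu<0$. As $|\im\Log u|\le\pi/2$, we obtain $|\Gamma_\mu/\Gamma_0|\le e^{(C-2\pi^2L)\mu^2}$ on $\mathbb B$, with $C$ independent of $L$ and $k$. The same holds for $\widetilde\Gamma_\mu$. Fix $L$ so large that Step~3 applies and these bounds sum to at most $1/2$ over $\mu\ne0$.

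Let $N=\prod_{0<|j|\le k}(1+|a_j(u_*)|)(1+|b_j(u_*)|)\ge1$. Then
\[
H=N^{-1}[u(1-u)]^{6Lk}\Big(\sum\Gamma_\mu\Big)\Big(\sum\widetilde\Gamma_\mu\Big)
\]
satisfies $|\log|H||\le Ck$ on $\mathbb B$. Take $J$ from (F2) with $|JH-1|\le e^{-2k}$, and put $G=JG_0/N$. On the curve, $|G|\le e^{Ck-Lk^2/2}\le e^{-k^2}$. On half of $\mathbb B$, $G=(v-g)JH+O(e^{-k^2})$. This gives (i) and (ii). Replacing the coefficients of $G$ by their real parts preserves both bounds.
\end{proof}

We need one more lemma, which converts local polynomials into moment functions and controls their variance.

\begin{lemma}\label{lem:var}
In either example, let $\theta\to\theta_0$ and $0\le\varepsilon_T=o(1/T)$. Suppose the following holds for every $u_*\in(0,1)$ outside a set $\mathcal E$ without accumulation points in $(0,1)$. There are $r,C>0$, integers $d\to\infty$ with $d=o(T)$, and real polynomials $G$ of degree at most $Cd$, such that $|G(u,g(u))|\le\varepsilon_T$ on $(0,1)$ and
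\begin{equation}\label{hyp}
\nabla G(u,g(u))=(-g'(u),1)+o(1),\qquad
|G(u+\zeta,g(u)+\xi)|\le C(\varrho+d^{-1/2})e^{Cd\varrho^2},
\end{equation}
uniformly over real $|u-u_*|\le r$ and complex $|\zeta|,|\xi|\le\varrho\le r$. Then there are functions $m_T$ with $\sup|Km_T|\le T^2\varepsilon_T$ and $\|m_T-\ell^*_\theta\|_{\theta,\pi_0}=o(\sqrt T)$ for every density $\pi_0$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:var}]
Fix $u_*$, and shrink $r$ so that $[u_*-r,u_*+r]\subset(0,1)$. Let $h$ be continuous and supported within $r/2$ of $u_*$. Its Landau polynomials
\[
h_M(u)=\int h(t)\,(1-(u-t)^2)^M{\rm d}t\Big/\int_{-1}^1(1-t^2)^M{\rm d}t
\]
converge to $h$ uniformly on $[0,1]$. For real $|x|,|y|\le1$ we have $|1-(x+\ii y)^2|^2\le e^{-x^2+5y^2}$. Hence, within distance $r/4$ of $[0,1]$,
\[
|h_M(x+\ii y)|\le C\exp\{3My^2-M\dist(x,{\rm supp}\,h)^2/4\}.
\]
In particular $|h_M'|\le C\sqrt M$ on $[0,1]$.

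Put $P=h_M(u)G(u,v)$ with $M=C_1d$. By \eqref{hyp} and (F1), $|G|\le e^{Cd}$ for $|u|,|v|\le2$. Let $0<u<1$ and $|\zeta|,|\xi|\le\varrho\le r/4$. If the integer $C_1$ is large enough and $|u-u_*|>r$, then $|P(u+\zeta,g(u)+\xi)|\le Ce^{-d+3M\varrho^2}$. Combining this with \eqref{hyp}, we obtain uniformly over all $0<u<1$
\[
\nabla P(u,g(u))=h(u)(-g'(u),1)+o(1),\qquad
|P(u+\zeta,g(u)+\xi)|\le C(\varrho+d^{-1/2})e^{Cd\varrho^2}.
\]
Let $c_{jl}$ be the Taylor coefficients of $P$ at $(u,g(u))$, and let $t=j+l$. They vanish unless $t\le C_2d$. For $t\ge1$, Cauchy's estimate with $\varrho=(r/4)\sqrt{t/(C_2d)}$ gives $c_{jl}^2\le C^t(d/t)^{t-1}$.

Since $d=o(T)$, for large $T$ there is a function $m$ with $P_m=TP$, and $|Km|\le CT\varepsilon_T$. Its Hoeffding decomposition at $u=F(\alpha)$ is
\[
m=T\sum_{j,l}c_{jl}U_jV_l .
\]
Here $U_j$ is the average, over all $j$-subsets of the first block, of the product of the binary outcomes centered at $u$, and $V_l$ is defined likewise for the second block, centered at $g(u)$. The identity holds because both sides are functions of $Y$ with the same polynomial. Given $\alpha$, the terms are orthogonal, and $\E[U_j^2V_l^2|\alpha]\le\binom{T_0}{j}^{-1}\binom{T_1}{l}^{-1}\le(Ct/T)^t$. The terms with $t\ge2$ therefore have total second moment at most
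\[
T\sum_{t\ge2}t(t+1)\,C^t(d/T)^{t-1}=O(d)=o(T).
\]
The term with $t=0$ is $o(1)$, and those with $t=1$ sum to $\Lambda_h+o(\sqrt T)$ in $L^2$. Thus $\sup_\alpha\E[(m-\Lambda_h)^2|\alpha]=o(T)$.

Now take $\chi_j\in C_c^\infty(\mathbb R)$ with values in $[0,1]$ and supports avoiding $F^{-1}(\mathcal E)$, such that $\chi_j\to1$ outside that set. Split $h_{\chi_j}$ by a finite partition of unity, apply the above to each piece, and use \eqref{chi}. For each $j$ and all large $T$, this gives $m$ with $|Km|\le T^2\varepsilon_T$ and $\sup_\alpha\E[(m-\chi_j\ell^*_\theta)^2|\alpha]\le T/j$. Let $j=j_T\to\infty$ slowly enough. By dominated convergence, $\|(1-\chi_{j_T})\ell^*_\theta\|_{\theta,\pi_0}=o(\sqrt T)$ for every density $\pi_0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:probit}]
\underline{Part (i).}
Take $k=\lceil(\tau_T+T)^{1/2}\rceil=o(T)$ in Lemma~\ref{lem:local}. After shrinking $r$, \eqref{hyp} holds with $d=k$. Apply Lemma~\ref{lem:var} with $\varepsilon_T=e^{-k^2}$.

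\medskip\noindent\underline{Part (ii), sufficiency.}
Use part (i) with $\tau_T=\log q$, and then Lemma~\ref{lem:basic}(ii) and (iv).

\medskip\noindent\underline{Part (ii), necessity.}
Again let $\theta_0>0$. Suppose that $\log q\ge c_0T^2$ along a subsequence, with $c_0>0$. Put $m=s^{(q)}$ and $\psi(z)=P_m(\Phi(z),\Phi(z+\theta))$, which is the entire extension of $Km$. Let $R=\eta\sqrt T$ with $\eta\le1$. By \eqref{crude} and $|\Phi(z)|\le Ce^{|z|^2}$, we have $|\psi|\le e^{CT+C\eta^2T^2}$ on $|z|\le3R$. By Lemma~\ref{lem:basic}(i) and \eqref{prior}, $\int_{-2R}^{-R}\psi^2\le e^{CT-c_0T^2}$. So (F3) shows that, for a small fixed $\eta$,
\begin{equation}\label{small}
|\psi(z)|\le e^{-cT^2}\qquad\text{for }|z|\le\eta\sqrt T .
\end{equation}

Let $k=\lfloor\eta^2T/32\rfloor$. For $\delta\le1/4$ to be chosen, let $u\in U=[1-\delta/2,1-\delta/4]$. For $k<j\le2k$, the point $z_j=-Z(\Log(1-u)+2\pi\ii j)$ satisfies $\Phi(z_j)=u$ and $\Phi(z_j+\theta)=b_j(u)$. For large $T$ it also satisfies $|z_j|\le4\sqrt j\le\eta\sqrt T$. Hence $|P_m(u,b_j)|\le e^{-cT^2}$ by \eqref{small}.

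By \eqref{drift}, the $k$ nodes $b_j$ are eventually within $\delta$ of $1$ and at least $e^{-C\sqrt k}$ apart. The Lagrange interpolant $\mathcal L$ of $P_m(u,\cdot)$ at these nodes is therefore at most $e^{CT^{3/2}-cT^2}$ on $|v-1|\le\delta$. On that disc, Hermite's remainder formula and \eqref{crude} give
\[
|P_m(u,v)-\mathcal L(v)|=\Big|\frac1{2\pi\ii}\oint_{|\zeta-1|=1}\frac{P_m(u,\zeta)}{\zeta-v}\prod_j\frac{v-b_j}{\zeta-b_j}\,{\rm d}\zeta\Big|\le e^{CT}(4\delta)^k ,
\]
with $C$ independent of $\delta$. Fix $\delta$ so small that this is at most $e^{-T}$. Since $u<g(u)<1$, Cauchy's estimate yields $|\partial_vP_m(u,g(u))|\le Ce^{-T}$ on $U$.

Thus, uniformly over $\alpha$ with $u=\Phi(\alpha)\in U$,
\[
\E[m\,\partial_\theta\log f\,|\,\alpha]=\phi(\alpha+\theta)\,\partial_vP_m(u,g(u))\to0,
\]
while $\E[\ell^*_\theta\,\partial_\theta\log f\,|\,\alpha]=T\iota_T\ge cT$. By Cauchy--Schwarz, $\E[(m-\ell^*_\theta)^2|\alpha]\ge cT$ on a fixed interval of positive prior probability. So $q$ is not harmless.
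\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:cll}]
We count failures instead of successes, which replaces $(u,v)$ by $(1-u,1-v)$. The hypotheses of Lemma~\ref{lem:var} are unaffected, apart from the sign of $G$. Now $u=\exp(-e^\alpha)$ and $g(u)=u^\gamma$.

\medskip\noindent\underline{Part (i), sufficiency.}
Define $\Gamma_\mu$ as in Step~3 above with $a(w)=e^{\gamma w}$, so that $a_j=e^{2\pi\ii j\gamma}g$, and let $\Theta=(v-g)\sum_{|\mu|\le k}\Gamma_\mu$. The argument of Step~3 shows that Lemma~\ref{lem:trunc} applies for all large $L$ and $k$. There is now no jump on $(1,\infty)$. For a large constant $L_0$, take
\[
k=\lceil(\log q+T)^{1/(2\nu+1)}\rceil,\qquad L=\lceil L_0k^{2\nu-1}\rceil,\qquad d=Lk .
\]
The assumption on $q$ gives $d=o(T)$.

Let $\delta_j=|1-e^{2\pi\ii j\gamma}|$. The points $0,\gamma,\dots,k\gamma$ are at least $ck^{-\nu}$ apart modulo one, so the $l$th smallest of $\delta_1,\dots,\delta_k$ is at least $clk^{-\nu}$. Hence $\sum_{j\le k}\delta_j^{-2}\le Ck^{2\nu}$, and $N=\prod_{j\le k}\delta_j^2$ satisfies $e^{-Ck^\nu}\le N\le4^k$. Pairing $j$ with $-j$ gives
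\[
\Gamma_0=e^{L(\Log u)^2}g^{2k}N\,W(v/g),\qquad W(x)=\prod_{j=1}^k\Big[x+\frac{(x-1)^2}{\delta_j^2}\Big].
\]
Here $W(1)=1$, and $|W(x)|\le\exp(k|x-1|+Ck^{2\nu}|x-1|^2)\le Ce^{Cd|x-1|^2}$.

On a small polydisc around any point of the curve, for large $L_0$,
\[
\sum_{\mu\ne0}\frac{|\Gamma_\mu|}{|e^{L(\Log u)^2}g^{2k}|\,N}\le \frac{C^k}{N}\sum_{\mu\ne0}e^{-2\pi^2L\mu^2}\le e^{-k}.
\]
Apply (F2), with a large $C'$, to $H=[u(1-u)]^{6Lk}e^{L(\Log u)^2}g^{2k}N$. Let $G$ be $JG_0$ with its coefficients replaced by their real parts. Then $G=(v-g)W(v/g)+O(e^{-k})$ on a fixed polydisc, which implies \eqref{hyp}. On the whole curve,
\[
|G|\le e^{Cd-dk/2}\le e^{-k^{2\nu+1}}\le e^{-T}/q .
\]
Lemmas~\ref{lem:var} and~\ref{lem:basic} show that $q$ is harmless.

\medskip\noindent\underline{Part (i), necessity.}
Suppose that $\log q\ge c_0T^{1+\nu/2}$ along a subsequence. Let $m=s^{(q)}$, $\psi(z)=P_m(e^z,e^{\gamma z})$ and $R=\eta T^{\nu/2}$. By \eqref{crude}, $|\psi|\le e^{CTR}$ on $|z|\le3R$. Since $\psi(-e^\alpha)=Km(\alpha)$, Lemma~\ref{lem:basic}(i) and \eqref{prior} give $\int_{-2R}^{-R}\psi^2\le e^{CT}/q$. By (F3), $|\psi|\le1$ on $|z|\le R$ for a small fixed $\eta$ and large $T$.

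For $\epsilon\in(0,1)$, Dirichlet's theorem gives an integer $1\le j_0\le\epsilon\sqrt T$ for which $x=\dist(j_0\gamma,\mathbb Z)$ is at most $1/(\epsilon\sqrt T)$. By assumption, $x\ge cT^{-\nu/2}$. So $j=j_0\lceil T^{-1/2}/x\rceil$ satisfies $j\le C\epsilon T^{\nu/2}$ and $\dist(j\gamma,\mathbb Z)\asymp T^{-1/2}$. Fix $\epsilon$ so small that $z=-e^\alpha+2\pi\ii j$ has modulus at most $R$ for $\alpha\in[0,1]$ and large $T$. Then $|P_m(u,v')|\le1$, where $v=g(u)$, $v'=ve^{2\pi\ii j\gamma}$, and $|v'-v|\asymp T^{-1/2}$.

Consider the complex likelihood ratio $\Xi=(v'/v)^{Y_1}[(1-v')/(1-v)]^{T_1-Y_1}$. It satisfies
\[
\E[|\Xi|^2\,|\,\alpha]=\Big(1+\frac{|v'-v|^2}{v(1-v)}\Big)^{T_1}\le C,\qquad
|\E[\ell^*_\theta\,\Xi\,|\,\alpha]|=\frac{T\iota_T|v'-v|}{F'(\alpha+\theta)}\ge c\sqrt T,
\]
while $\E[m\,\Xi\,|\,\alpha]=P_m(u,v')$ is bounded. By Cauchy--Schwarz, $\E[(m-\ell^*_\theta)^2|\alpha]\ge cT$ on $[0,1]$. So $q$ is not harmless.

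\medskip\noindent\underline{Part (ii).}
Let $\gamma=j/l$. The function $H=(v^l-u^j)/(v-g)$ is holomorphic and nonzero near each point of the curve. Take $J$ from (F2) with $d=\lceil\sqrt T\rceil$. Then $G=J\cdot(v^l-u^j)$ satisfies the hypotheses of Lemma~\ref{lem:var} with $\varepsilon_T=0$, and Lemma~\ref{lem:basic} applies for every $q$.
\end{proof}

To verify Remark~1, use the same $\Theta$ with a large fixed $L$ and $k=\lfloor cT\rfloor$, where $c$ is small. At $(u,v)=(1/2,0)$ the products in all the $\Gamma_\mu$ have the same modulus. So $\Gamma_0$ dominates, and $|G_0(1/2,0)|\ge e^{-CT}$. The function $m$ with $P_m=G_0$ then has $\|m\|\ge e^{-CT}$ and $\|Km\|\le e^{-Lk^2/2}$.

\begin{proof}[\bf Proof of Theorem~\ref{th:est}]
Write $\sigma=(nT)^{-1/2}\le1/T$ and $\mathcal I=\mathcal I(\pi_0)$.

\medskip\noindent\underline{Part (i), expansion of $\bar s$.}
Fix $M$, and let $\theta$ and $t$ range over the points within $M/T$ of the true value $\theta_T$. From $\phi/\Phi\le C(1-\log\Phi)$ we get $|\partial_\theta\log f|\le C(T-\log f)$. Jensen's inequality for $-x\log x$ then gives $|s|\le C(T-\log p_\theta)\le CT$. So the ratios $p_\theta/p_t$ are uniformly bounded.

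Next, $\partial_\theta s=\E[\partial_\theta^2\log f|Y]+{\rm Var}(\partial_\theta\log f|Y)$ has norm $O(T)$. This is because $|\partial^2_\theta\log f|\le T$ and the one-period probit score has a fourth moment that is bounded in $\alpha$. Hence $\|s(\cdot,\theta)-s(\cdot,t)\|_{t,\pr}=O(1)$. Theorem~\ref{th:probit} and Lemma~\ref{lem:basic}(iv) hold along every sequence tending to $\theta_0$, and so hold uniformly over our range. With $\pi_T\le C\pr$ we conclude that
\begin{equation}\label{unif}
\sup_{\theta,t}\|s^{(q)}(\cdot,\theta)-\ell^*_t\|_{t,\pi_T}=o(\sqrt T).
\end{equation}
By Lemma~\ref{lem:basic}(i) and \eqref{unif},
\begin{align*}
\E_{\theta_T,\pi_T}s^{(q)}(Y,\theta)
&=\E_{\theta,\pi_T}s^{(q)}(Y,\theta)+\int_\theta^{\theta_T}\E_{t,\pi_T}\big[s^{(q)}(Y,\theta)\,\partial_t\log f\big]\,{\rm d}t\\
&=O(\sqrt{T/q})+T(\mathcal I+o(1))(\theta_T-\theta).
\end{align*}
Define $\theta^\dagger=\theta_T+(nT\mathcal I)^{-1}\sum_i\ell^*_{\theta_T}(Y_i,A_i)$. The fourth moment of $\ell^*_{\theta_T}$ is $O(T^2)$, so $(\theta^\dagger-\theta_T)/\sigma$ converges in distribution to $\mathcal N(0,1/\mathcal I)$ by Lyapunov's theorem. Using $q/n\to\infty$ and \eqref{unif}, we obtain, for some $\epsilon_T\to0$,
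\begin{equation}\label{lin}
\begin{gathered}
\bar s(\theta)=\mathcal I\,(\theta^\dagger-\theta)+\mathcal R(\theta),\\
|\E_{\theta_T,\pi_T}\mathcal R(\theta)|\le\epsilon_T(\sigma+|\theta-\theta_T|),\qquad
{\rm Var}_{\theta_T,\pi_T}\mathcal R(\theta)\le\epsilon_T^2\sigma^2 .
\end{gathered}
\end{equation}

\medskip\noindent\underline{Part (i), the bisection.}
The function $[u(1-u)v(1-v)]^3[\Phi^{-1}(v)-\Phi^{-1}(u)-\theta_T]$ has bounded second derivatives on $[0,1]^2$ and vanishes on the true curve. At $(\hat u,\hat v)$ its mean and variance are therefore $O(1/T)$. The average weight has a positive limit, so $\tilde\theta-\theta_T=O_p(1/T)$.

Fix $\epsilon\in(0,1)$. Choose $M\ge16$ so that, with probability at least $1-\epsilon$ for large $T$,
\[
|\tilde\theta-\theta_T|\le M/(8T)\qquad\text{and}\qquad|\theta^\dagger-\theta_T|\le M\epsilon\sigma/8 .
\]
Let $\delta_l=2^{-l}/T$, and let $l_*$ be the last $l$ with $\delta_l\ge\epsilon\sigma$. By \eqref{lin} and Chebyshev's inequality, $|\mathcal R(\theta)|<\mathcal I\delta_l$ for all $l\le l_*$ and all $\theta\in\delta_l\mathbb Z$ within $M\delta_l$ of $\theta_T$, except with probability at most
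\[
C(2M+1)\sum_{l\le l_*}\epsilon_T^2\sigma^2/\delta_l^2=O(\epsilon_T^2/\epsilon^2)\to0 .
\]
On these events, $\bar s(\theta)$ has the sign of $\theta^\dagger-\theta$ at each such grid point with $|\theta-\theta^\dagger|\ge\delta_l$. So a level-$l$ grid interval that has the required sign pattern and lies within $M\delta_l$ of $\theta_T$ must lie within $2\delta_l$ of $\theta^\dagger$. At level $0$ such an interval exists, and the one selected lies within $(3M/8+3)\delta_0\le M\delta_0$ of $\theta_T$. If the interval at level $l<l_*$ lies within $2\delta_l$ of $\theta^\dagger$, then the next lies within $(4+M/8)\delta_{l+1}\le M\delta_{l+1}$ of $\theta_T$. By induction, $|\hat\theta-\theta^\dagger|\le2\delta_{l_*}\le4\epsilon\sigma$. Thus $\hat\theta-\theta^\dagger=o_p(\sigma)$.

\medskip\noindent\underline{Part (ii).}
Pass to a subsequence with $\log n\ge cT^2$. Take $\pr=\pi_0$, $\theta=\theta_0$ and $q=\lfloor n^{1/4}\rfloor$. By Theorem~\ref{th:probit}(ii) and Lemma~\ref{lem:basic}(iii) and (iv), $\|s^{(q)}\|^2/T\to\mathcal J<\mathcal I$ along a further subsequence.

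Let $\kappa=K\sum_{j=0}^{q-1}s^{(j)}$. Then $\E\kappa=0$, $K^*\kappa=s-s^{(q)}$, and $|\kappa|\le qe^{CT}$ by \eqref{crude}. Put $\theta_T=\theta_0+\sigma$ and $\pi_T=(1-\sigma\kappa)\pi_0$. Since $\sigma qe^{CT}\to0$, $\pi_T$ is eventually a density and $\pi_T/\pi_0\to1$ uniformly. The first two $\theta$-derivatives of $f$ are at most $e^{CT}$, uniformly in $\alpha$. The outcome probabilities $\tilde p$ under $(\theta_T,\pi_T)$ therefore satisfy
\[
\tilde p/p_{\theta_0}=1+\sigma s^{(q)}+O(\sigma^2qe^{CT}),
\]
and the remainder is $o(n^{-1/2})$. So $\max|\tilde p/p_{\theta_0}-1|\to0$ and $n\,\E(\tilde p/p_{\theta_0}-1)^2\to\mathcal J$. The log likelihood ratio of the sample is then asymptotically $\mathcal N(-\mathcal J/2,\mathcal J)$ under $(\theta_0,\pi_0)$.

By the Neyman--Pearson lemma, the two error probabilities of any test between $(\theta_0,\pi_0)$ and $(\theta_T,\pi_T)$ sum to at least $2\Phi(-\sqrt{\mathcal J}/2)+o(1)$. Comparing an efficient estimator with $\theta_0+\sigma/2$ would give the strictly smaller limit $2\Phi(-\sqrt{\mathcal I}/2)$, a contradiction.
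\end{proof}

\end{document}
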